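# A short proof of the consistency of nearest neighbor clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a new proof of the main theorem of "Consistent Minimization of Clustering Objective Functions" (von Luxburg et al., 2007a), whose original proof appears in a supplement (von Luxburg et al., 2007b). We show that, with high probability, every clustering available to the algorithm agrees on the sample with one built from independent ghost seeds. An ordinary union bound then replaces symmetrization and the shattering coefficient of Voronoi partitions, and dominated convergence handles the approximation error. The proof is self-contained and avoids an invalid step of the original. It is contained in Section 3. Section 4 only serves the comparison with the supplement.

## 1 Setup and notation

A clustering assigns one of $K$ labels to each point of $\mathbb{R}^d$. Its quality $Q$ and its admissibility $A$ depend on an unknown distribution $\mathbb{P}$, so an algorithm has to work with estimates $Q_n$ and $A_n$. Nearest neighbor clustering takes the first $m$ sample points as seeds and minimizes $Q_n$ over the admissible labelings of their Voronoi cells. Our notation is as follows.

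| Symbol | Meaning |
|---|---|
| $X_1,\dots,X_n$ | i.i.d. sample from an arbitrary distribution $\mathbb{P}$ on $\mathbb{R}^d$ |
| $S=(X_1,\dots,X_m)$ | the seeds, where $m=m(n)\le n$ |
| $\nu_s(x)$ | for $s\in(\mathbb{R}^d)^m$, the smallest index $i$ minimizing the Euclidean distance from $x$ to $s_i$ |
| $NN_m(x)$ | the nearest seed $X_{\nu_S(x)}$ |
| $\mathcal{H}$ | the functions $\mathbb{R}^d\to\{1,\dots,K\}$ |
| $Q,Q_n:\mathcal{H}\to\mathbb{R}^+$ | true and empirical quality |
| $A,A_n$ | predicates on $\mathcal{H}$, the second depending on the sample |
| $L(f,g)$ | the pseudo-distance $\mathbb{P}\{x: f(x)\ne g(x)\}$ |

The relevant function classes are

$$
\begin{aligned}
\mathcal{F}&:=\{f\in\mathcal{H} : f \text{ is continuous } \mathbb{P}\text{-a.e. and } A(f) \text{ holds}\},\\
\mathcal{F}_n&:=\{f\in\mathcal{H} : f=f\circ NN_m \text{ and } A_n(f) \text{ holds}\},\\
\widetilde{\mathcal{F}}_n&:=\bigcup_{X_1,\dots,X_n\in\mathbb{R}^d}\mathcal{F}_n .
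\end{aligned}
$$

Thus $\mathcal{F}_n$ is random and $\widetilde{\mathcal{F}}_n$ is not. We compare the clusterings

$$
f^*\in\operatorname*{argmin}_{f\in\mathcal{F}}Q(f),\qquad f_n\in\operatorname*{argmin}_{f\in\mathcal{F}_n}Q_n(f),\qquad \widetilde f^*:=f^*\circ NN_m .
$$

As in the supplement, minima are taken to be attained and measurability is taken for granted. If $\mathcal{F}_n$ is empty, $f_n$ is arbitrary.

We count continuity almost everywhere as part of the predicate $A$, so that $A(f_n)$ means $f_n\in\mathcal{F}$. The supplement makes the same identification at the start of its Section 3. It is automatic when hyperplanes have probability zero, and Section 4.2 shows that it cannot be dropped in general.

## 2 Main result: the general consistency theorem

The following is Theorem 1 of von Luxburg et al. (2007b), without their restriction $d>1$.

**Theorem 1 (Consistency of nearest neighbor clustering)** *Suppose that $Q_n(f)$ is determined by the sample and the values $f(X_1),\dots,f(X_n)$, and put*

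$$
\eta_n(\epsilon):=\sup_{f\in\widetilde{\mathcal{F}}_n}\mathbb{P}\big(|Q_n(f)-Q(f)|>\epsilon\big).
$$

*Suppose further that:*

1. *$K^m(2n)^{(d+1)m^2}\,\eta_n(\epsilon)\to0$ for every $\epsilon>0$;*
2. *$\mathbb{P}(A_n(\widetilde f^*))\to1$ and $\mathbb{P}(A(f_n))\to1$;*
3. *for every $\epsilon>0$ there is $\delta(\epsilon)>0$ such that $|Q(f)-Q(g)|\le\epsilon$ whenever $f\in\mathcal{F}$, $g\in\mathcal{F}_n$ and $L(f,g)\le\delta(\epsilon)$;*
4. *$m\to\infty$.*

*Then $Q(f_n)\to Q(f^*)$ in probability.*

The supplement treats the estimation error by symmetrization and a shattering bound from Devroye et al. (1996). It treats the approximation error by an exponential inequality in the manner of Fritz (1975). To our knowledge the only other treatment is the journal version (Bubeck and von Luxburg, 2009), which takes the same route. We use none of these three tools.

## 3 Proof of Theorem 1

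We may assume that $Q\le M:=Q(f^*)+1$. Indeed, replace $Q$ and $Q_n$ by $\min(Q,M)$ and $\min(Q_n,M)$. Truncation is nondecreasing and 1-Lipschitz, so $f^*$ and $f_n$ remain minimizers and the assumptions persist. The conclusion is unchanged because $M>Q(f^*)$.

Let

$$
\Delta_n:=\sup_{f\in\mathcal{F}_n}|Q_n(f)-Q(f)|,
$$

with $\sup\emptyset=0$. By Assumption (2), the event $E_n:=\{\widetilde f^*\in\mathcal{F}_n,\ f_n\in\mathcal{F}\}$ has probability tending to 1. On this event

$$
Q(f^*)\le Q(f_n)\le Q_n(f_n)+\Delta_n\le Q_n(\widetilde f^*)+\Delta_n\le Q(\widetilde f^*)+2\Delta_n. \tag{$*$}
$$

It therefore suffices to control the estimation error $\Delta_n$ and the approximation error $Q(\widetilde f^*)-Q(f^*)$.

### 3.1 Estimation error

The class $\mathcal{F}_n$ has at most $K^m$ elements. We cannot simply condition on the seeds, however, since Assumption (1) says nothing about conditional probabilities. Instead we exchange the seeds for independent ones without changing the label of any sample point.

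The first lemma describes how the seeds may be moved so that $X_1,\dots,X_m$ stay in their cells. It uses the cones of Stone (1977).

**Lemma 2** *For $n\ge2$ there are a function $r:\mathbb{R}^d\to\mathbb{R}$ and a partition of $\mathbb{R}^d$ into at most $\gamma_d n^{3d}$ regions, both nonrandom and with $\gamma_d$ depending only on $d$, such that the following holds with probability at least $1-d/n$. Whenever $t_j$ lies in the region of $X_j$ and $r(t_j)\le r(X_j)$ for all $j\le m$, we have*

$$
\nu_t(X_i)=\nu_S(X_i)\qquad\text{for all } i\le m .
$$

*Proof.* On each coordinate axis, mark the quantiles of orders $k/n^3$, $0<k<n^3$, of the corresponding marginal of $\mathbb{P}$. The rest of the axis consists of open *gaps*, each of probability at most $n^{-3}$. Hence, with probability at least $1-dm^2/n^3\ge1-d/n$, no two seeds share a gap on any axis. We work on this event.

Let $w(x)$ be obtained by rounding each coordinate of $x$ to the nearest mark (downward in a tie), and let $r(x):=\|x-w(x)\|$. By compactness of the sphere, $\mathbb{R}^d$ splits into a finite number $\gamma_d$ of cones, one of them $\{0\}$, such that nonzero vectors in the same cone have the same coordinatewise signs and enclose an angle less than $\pi/3$. Put two points in the same region if they have the same $w(x)$ and their vectors $x-w(x)$ lie in the same cone. On each axis, a region projects into a single gap or onto a single mark.

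Let $t$ be as in the statement, and suppose first that $r(X_i)>0$. The vectors $u=X_i-w(X_i)$ and $v=t_i-w(X_i)$ lie in one cone and satisfy $0<\|v\|\le\|u\|$. Therefore

$$
\|X_i-t_i\|^2<\|u\|^2+\|v\|^2-\|u\|\|v\|\le r(X_i)^2 .
$$

For $j\ne i$, the points $X_i$ and $t_j$ share no gap. On every axis there is thus a mark weakly between them, which gives $\|X_i-t_j\|\ge r(X_i)$. Hence $\nu_t(X_i)=i$.

If $r(X_i)=0$, the region of $X_i$ is $\{X_i\}$, so $\nu_t(X_i)=\min\{j:X_j=X_i\}$. In both cases $\nu_t(X_i)$ does not depend on $t$, and $t=S$ is a permitted choice. □

The second lemma finds such a move among independent points. Its coordinate-by-coordinate count is akin to the proof of the projection inequality for weak antichains (Engel et al., 2020, Theorem 1.5).

**Lemma 3** *Give each $s\in(\mathbb{R}^d)^m$ a type, in such a way that at most $\Lambda$ types occur when one entry of $s$ varies and the others are fixed. Write $t\preceq s$ if $t$ and $s$ have the same type and $r(t_i)\le r(s_i)$ for all $i$. Let $Y_{i,j}$, for $1\le i\le m$ and $0\le j\le N$, be i.i.d. points, and put $Y_a:=(Y_{1,a_1},\dots,Y_{m,a_m})$. Then, with probability at least $1-m\Lambda/N$,*

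$$
Y_b\preceq Y_{(0,\dots,0)}\qquad\text{for some } b\in\{1,\dots,N\}^m .
$$

*Proof.* Call $a\in\{0,\dots,N\}^m$ *good* if $Y_b\preceq Y_a$ for some $b$ which differs from $a$ in every entry.

A line in direction $i$ is a set of $N+1$ indices which differ only in entry $i$. Split each such line into at most $\Lambda$ lists according to the type of $Y_a$, and sort each list by increasing $r(Y_{i,a_i})$. Let $\sigma_i$ send each index to its predecessor in its list. This map is injective. It is undefined only at the heads of the lists, which form a fraction at most $\Lambda/N$ of all indices.

By injectivity, $\sigma_m\circ\dots\circ\sigma_1$ is undefined on a fraction at most $m\Lambda/N$ of the indices. Wherever it is defined, its value shows that the index is good. Finally, each row $(Y_{i,j})_j$ can be permuted without changing the joint distribution, so all indices have the same probability of being good. This probability is therefore at least $1-m\Lambda/N$. □

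We also recall that $\ell$ affine functions on $\mathbb{R}^D$ produce at most $(2\ell+1)^D$ sign vectors in $\{-,0,+\}^\ell$. This follows by induction. The last function splits a sign class of the others only if that convex class meets its zero hyperplane, and then into at most three parts. So the count is at most $(2\ell-1)^D+2(2\ell-1)^{D-1}\le(2\ell+1)^D$.

**Proposition 4 (Estimation error)** *For every $\epsilon>0$ there is $C=C(d,M,\epsilon)$ such that, for $2\le m\le n$ and all integers $N\ge1$,*

$$
\mathbb{P}(\Delta_n>2\epsilon)\le\frac dn+K^m\left(\frac{Cn^{4d+2}}{N}+N^m\eta_n(\epsilon)\right).
$$

*Under Assumptions (1) and (4), $\Delta_n\to0$ in probability.*

*Proof.* Every element of $\mathcal{F}_n$ has the form $c\circ\nu_S$ for one of the $K^m$ maps $c:\{1,\dots,m\}\to\{1,\dots,K\}$. Fix $c$ and write $g_s:=c\circ\nu_s$. Given $X_{m+1},\dots,X_n$, let the type of $s$ record

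- (a) the regions of $s_1,\dots,s_m$;
- (b) the indices $\nu_s(X_k)$ for $m<k\le n$;
- (c) the integer $\lfloor Q(g_s)/\epsilon\rfloor$, and whether $g_s\in\widetilde{\mathcal{F}}_n$.

When only $s_i$ varies, $\nu_s(X_k)$ is determined by the sign of

$$
\|X_k-s_i\|^2-\min_{j\ne i}\|X_k-s_j\|^2 .
$$

This is an affine function of $(s_i,\|s_i\|^2)\in\mathbb{R}^{d+1}$, as in the usual lifting of balls to half-spaces. Multiplying the numbers of possibilities for (a), (b) and (c), we may take

$$
\Lambda=\gamma_dn^{3d}\cdot(2n+1)^{d+1}\cdot2(M/\epsilon+1)\le Cn^{4d+1}.
$$

Set $Y_{i,0}:=X_i$, and draw ghost seeds $Y_{i,1},\dots,Y_{i,N}$ from $\mathbb{P}$, independently of each other and of the sample. Consider two events, in which $b$ ranges over $\{1,\dots,N\}^m$.

- $U_c$: no $b$ satisfies $Y_b\preceq S$. By Lemma 3, applied conditionally on $X_{m+1},\dots,X_n$, we have $\mathbb{P}(U_c)\le m\Lambda/N$.
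- $V_c$: some $b$ satisfies $g_{Y_b}\in\widetilde{\mathcal{F}}_n$ and $|Q_n(g_{Y_b})-Q(g_{Y_b})|>\epsilon$. Each $Y_b$ is independent of the sample, so $\mathbb{P}(V_c)\le N^m\eta_n(\epsilon)$.

Suppose that neither occurs, that the event of Lemma 2 holds, and that $g_S\in\mathcal{F}_n$. Choose $t=Y_b\preceq S$. The functions $g_t$ and $g_S$ agree on $X_1,\dots,X_m$ by (a) and Lemma 2, and on the other sample points by (b). Hence $Q_n(g_t)=Q_n(g_S)$. By (c), we have $g_t\in\widetilde{\mathcal{F}}_n$ and $|Q(g_t)-Q(g_S)|\le\epsilon$. Consequently

$$
|Q_n(g_S)-Q(g_S)|\le|Q_n(g_t)-Q(g_t)|+\epsilon\le2\epsilon .
$$

The event of Lemma 2 does not depend on $c$, so a union bound over $c$ gives the stated inequality.

Now take $N=n^m$. For $n\ge K^2$ the bound is at most

$$
\frac dn+Cn^{4d+2-m/2}+K^mn^{m^2}\eta_n(\epsilon),
$$

which tends to 0 by Assumptions (4) and (1). □

### 3.2 Approximation error

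Here the classical observation of Cover and Hart (1967), that the nearest neighbor approaches the query point, is enough. Let $p(x)$ be the probability of the largest open ball around $x$ on which $f^*$ is constant, with radii $0$ and $\infty$ allowed.

**Proposition 5 (Approximation error)** *Under Assumption (3), for every $\epsilon>0$,*

$$
\mathbb{P}\big(E_n,\ Q(\widetilde f^*)-Q(f^*)>\epsilon\big)\le\frac1{\delta(\epsilon)}\int(1-p(x))^m\,d\mathbb{P}(x).
$$

*Under Assumption (4), the right-hand side tends to 0.*

*Proof.* The event on the left implies $L(f^*,\widetilde f^*)>\delta(\epsilon)$. If $\widetilde f^*(x)\ne f^*(x)$, then all seeds miss the ball defining $p(x)$, which has probability $(1-p(x))^m$. Markov's inequality and Fubini's theorem give the bound.

Almost every $x$ lies in the support of $\mathbb{P}$ and is a continuity point of the finite-valued function $f^*$. For such $x$ we have $p(x)>0$, so the integral tends to 0 by dominated convergence. □

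Inequality $(*)$ and Propositions 4 and 5 prove Theorem 1. □

**Remark** *The choice $N=K^mn^{4d+3}$ in Proposition 4 shows that the factor $K^m(2n)^{(d+1)m^2}$ in Assumption (1) can be replaced by $K^{m(m+1)}n^{(4d+3)m}$. Its logarithm then has order $m^2+m\log n$ instead of $m^2\log n$.*

## 4 Examples

In both examples $d=K=2$ and $m=\lceil\log n\rceil\ge2$.

### 4.1 The union bound after symmetrization

Let $Q_n'$ be computed on an independent second sample, and let $s(\widetilde{\mathcal{F}}_n,2n)$ be the shattering coefficient. The proof of Lemma 2 in von Luxburg et al. (2007b) uses the inequality

$$
\mathbb{P}\Big(\sup_{f\in\widetilde{\mathcal{F}}_n}|Q_n(f)-Q_n'(f)|\ge\tfrac\epsilon2\Big)\le s(\widetilde{\mathcal{F}}_n,2n)\sup_{f\in\widetilde{\mathcal{F}}_n}\mathbb{P}\big(|Q_n(f)-Q_n'(f)|\ge\tfrac\epsilon2\big).
$$

The functions representing the different labelings depend on the two samples, and the inequality can fail.

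Let $\mathbb{P}$ be uniform on the unit circle. For a unit vector $u$, let $h_u$ equal 2 on $\{x:\langle x,u\rangle\ge1\}$ and 1 elsewhere. This is a nearest neighbor function for the seeds $(2u,0,\dots,0)$. Let $A$ and $A_n$ admit exactly the functions $h_u$ and the constant 1. Put $Q=0$, $Q_n(f)=\max_i f(X_i)-1$ and $f^*=1$.

All assumptions of Theorem 1 hold. For each fixed admissible $f$ we have $Q_n(f)=Q_n'(f)=0$ almost surely, so for $\epsilon=1$ the right-hand side is 0. The choice $u=X_1$ shows that the left-hand side is 1.

### 4.2 Continuity of the empirical clustering

Theorem 1 would be false if $A(f_n)$ did not entail $f_n\in\mathcal{F}$. Let $\mathbb{P}$ be concentrated on $\mathbb{Q}^2$, with an atom at every rational point. Let $A_n$ always hold, and let $A(f)$ say only that $f$ is a nearest neighbor function of finitely many rational seeds. A nonconstant function of this kind is discontinuous at the midpoint of a closest pair of seeds on which it differs. That midpoint is an atom, so $\mathcal{F}$ contains only the constants.

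Fix two atoms $y\ne z$ and let $Q(f)=1_{f(y)=f(z)}$. Let $Q_n=Q$ if both atoms occur in the sample, and $Q_n=0$ otherwise. Then $\eta_n(\epsilon)$ is exponentially small in $n$, and Assumptions (1)–(4) hold with any $\delta$ smaller than the masses of $y$ and $z$. Yet $Q(f^*)=1$, while $Q(f_n)=0$ as soon as $y$ and $z$ are seeds.

The condition $f_n\in\mathcal{F}$ enters our proof only through the first inequality of $(*)$. The one-sided statement $\mathbb{P}(Q(f_n)>Q(f^*)+\epsilon)\to0$ holds without it.
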